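# Misinformation Filtering Among Competing Platforms: The Message Cost of More Than Half the Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much communication is needed to induce competing social media platforms to filter misinformation, in the model of Dave, Chremos, and Malikopoulos. There are $I$ platforms and $L$ pairs of competitors. Valuations are concave and of known scale, the government's budget is sufficient, and every player sends at least one bit. A deterministic mechanism must have a pure generalized Nash equilibrium, and all such equilibria must attain a prescribed share of the optimal welfare. On every competition network, a share of $1/2$ costs $O(I\log(2+L/I))$ bits, whereas any fixed share strictly between $1/2$ and $1$ costs $\Theta(L)$ bits. For $\epsilon,\delta\le1/4$, the share $1/2+\epsilon$ costs $\Theta(\epsilon^2L)$ bits whenever $\epsilon^2L\ge I\log(1/\epsilon)$, and the share $1-\delta$ costs $\Theta(L\log(1/\delta))$ bits. Our mechanisms are budget balanced and individually rational at equilibrium. Finally, we extend the threshold at $1/2$ to a lower bound for real-valued messages, provided that an equilibrium can be selected continuously.

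## I. Introduction

A social media platform that filters misleading posts raises public trust, but it also loses users to its competitors. Its filter is therefore a public good for the government and for those competitors. Dave, Chremos, and Malikopoulos [1] modeled this interaction and proposed a mechanism in which every platform quotes a price for the filter of each competitor. With $I$ platforms and $L$ competing pairs, their players send $4L+4I+2$ real numbers.

One may hope that a small sacrifice of welfare removes the need for a price on every link. Indeed, the welfare is concave and nonnegative, so setting all filters to $1/2$ yields half of the optimum without any prices. We show that a fixed improvement on this share already requires a constant amount of communication per link.

The study of minimal message spaces goes back to Hurwicz and to Mount and Reiter [2]. Sato [3] and Tian [4] showed that personalized Lindahl prices are informationally minimal for public goods, and Reichelstein and Reiter [5] studied the additional cost of Nash incentives. These results concern exact efficiency. Nisan and Segal [6] proved that, for indivisible private goods, exponential communication is needed to improve on selling all goods as one bundle. Our threshold has a similar form, but it arises in a concave economy where linear prices support the optimum. In distributed convex optimization, Tsitsiklis and Luo [7] proved bit lower bounds for two machines, and Alistarh and Korhonen [8] proved them for many machines with point-to-point channels and small additive error. Those bounds do not apply to an equilibrium profile, which all players see and only need to check. We know of no earlier lower bound for constant-factor efficiency in concave public-good economies that grows with the number of personalized prices.

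This paper makes four contributions, under the assumptions of Section II. (i) A mechanism with $B$ bits guarantees at most $\frac12+2\sqrt{(B+I)/L}$ of the optimal welfare. (ii) Its worst-case relative loss is at least $\frac1{22}2^{-B/(2L)}$. (iii) We construct mechanisms that match the resulting bit requirements up to constant factors, with an additive $O(I\log(1/\epsilon))$ term for the share $1/2+\epsilon$. (iv) A mechanism that guarantees $1/2+\epsilon$ with $D$ real numbers and a continuous equilibrium selection has $D+I=\Omega(\epsilon^2L/\log(4/\epsilon))$.

Section II states the model. Section III proves the lower bounds. Section IV describes the mechanisms, and Section V establishes their properties. Section VI interprets the results, and Section VII concludes.

## II. Problem Formulation

### A. The Platforms and the Government

Let $\mathcal I=\{1,\dots,I\}$ be the platforms, let player $0$ be the government, and let $\mathcal J=\mathcal I\cup\{0\}$. Platform $i$ has competitors $\mathcal C_{-i}\subseteq\mathcal I\setminus\{i\}$. We write $\mathcal C_i=\mathcal C_{-i}\cup\{i\}$, $d_i=|\mathcal C_{-i}|$, and $2L=\sum_i d_i$. Sums over $ij$ range over the $2L$ ordered pairs with $j\in\mathcal C_{-i}$.

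Platform $i$ has a filter $a_i\in[0,1]$, a valuation $v_i(a)\ge0$ that depends only on the filters in $\mathcal C_i$, and a trust function $h_i:[0,1]\to[0,1]$. Its share of users is $n_i>0$, where $\sum_i n_i=1$. The government has a valuation $v_0:[0,1]\to\mathbb R_{\ge0}$ for trust. Define

$$H(a)=\sum_{i\in\mathcal I}n_ih_i(a_i),\qquad W(a)=v_0(H(a))+\sum_{i\in\mathcal I}v_i(a),\qquad W^*=\max_aW(a).$$

Since balanced taxes cancel, $W^*$ is the value of the planner's problem in [1].

### B. Information Structure

The network, the shares $n_i$, and the government's budget $b_0$ are known to the planner. The functions $v_i$ and $h_i$ are not. A list $\mathcal E=(v_0,(v_i,h_i)_{i\in\mathcal I})$ that satisfies the assumptions below is called an *environment*.

### C. Assumptions

**Assumption 1.** Competition is symmetric, and $d_i\ge1$ for every platform.

**Assumption 2.** All valuations and trust functions are concave and continuously differentiable. For $i\in\mathcal I$, the function $v_i$ decreases in $a_i$ and strictly increases in each competitor's filter, and $h_i$ strictly increases. The function $v_0$ increases.

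**Assumption 3.** Trust commitments are enforced, and a platform that does not participate receives $v_i(\mathbf 0)$.

These assumptions follow the concave model of [1]. We add a normalization, because finitely many messages can express only finitely many taxes.

**Assumption 4.** For a known constant $K\ge4$, we have $1\le W^*\le K$, $v_0'\le K$, and $b_0\ge K$.

Dropping Assumption 4 leaves our lower bounds valid. Constants in asymptotic notation depend only on $K$.

### D. Problem Statement

An *outcome* consists of filters $\alpha\in[0,1]^I$, trust commitments $\eta_i\ge0$, a trust bound $\alpha_0\in[0,1]$ with $\alpha_0\le\sum_i\eta_i$, and taxes $\tau_i$, $i\in\mathcal J$. The utilities are $v_i(\alpha)-\tau_i$ and $v_0(\alpha_0)-\tau_0$. An outcome is *admissible* for platform $i$ if $\eta_i\le n_ih_i(\alpha_i)$, and for the government if $0\le\tau_0\le b_0$. In the *null outcome*, every component is zero.

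A *mechanism* maps each message profile $m\in\mathcal M=\prod_{i\in\mathcal J}\mathcal M_i$ to an outcome. A profile is a *generalized Nash equilibrium* (GNE) if its outcome is admissible for all players, and no player can deviate to a strictly better outcome that is admissible for that player.

**Definition 1.** A mechanism *guarantees* $\rho$ if, in every environment, a GNE exists and every GNE satisfies $v_0(\alpha_0)+\sum_{i\in\mathcal I}v_i(\alpha)\ge\rho W^*$.

At a GNE we have $\alpha_0\le H(\alpha)$, so the guarantee implies $W(\alpha)\ge\rho W^*$.

**Problem 1.** The *length* of a mechanism is $B=\log_2|\mathcal M|$. Find the least length $B^*(\rho)$ of a mechanism that guarantees $\rho$ and has $|\mathcal M_i|\ge2$ for every player.

The last condition charges each player one bit, the cost of stating whether it participates.

## III. Lower Bounds on the Message Space

The bounds in this section require neither budget balance nor individual rationality. They use only the following classical property [2], which also holds when deviations are subject to further public restrictions, as in [1].

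**Lemma 1.** Let $m$ be a GNE in each of $\mathcal E^0,\dots,\mathcal E^I$. Then $m$ is a GNE when each player $i$ has its functions from $\mathcal E^i$.

*Proof.* The equilibrium conditions of player $i$ involve only $m$ and that player's functions. ∎

### A. A Family of Hard Environments

Fix $s\in(0,1/4]$. For $z=(z_{ij})\in[0,1]^{2L}$, with rows $z_i$, define

$$f_i(a)=\max_{0\le\lambda\le1}\sum_{j\in\mathcal C_{-i}}\Big[\lambda-\frac2s z_{ij}(\lambda-a_j)_+\Big],\qquad \bar v_i(a)=\frac{d_i(1-a_i)+f_i(a)}{2L}.\tag{1}$$

The maximand is jointly concave in $(\lambda,a)$. Hence $f_i$ is concave and nondecreasing, with $0\le f_i\le d_i$. The sum $V_z=\sum_i\bar v_i$ satisfies $V_z(\mathbf 0)\ge1$ and $V_z\le2$.

To meet Assumption 2, let $X$ be a random vector with a smooth density compactly supported in $(0,1)^I$. For small $\zeta>0$, set $v_0(t)=\zeta\ln(1+t)$, $h_i(t)=t$, and

$$v_i(a)=\tfrac32\,\mathbb E\,\bar v_i\big((1-\zeta)a+\zeta X\big)+\zeta\ln(2-a_i)+\zeta\sum_{j\in\mathcal C_{-i}}\ln(1+a_j).$$

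These valuations are smooth and strictly concave, and $v_i$ depends on $z$ only through $z_i$. All their derivatives vary continuously with $z$. Since the $\bar v_i$ are Lipschitz uniformly in $z$, we have $W\to\frac32V_z$ uniformly in $(a,z)$ as $\zeta\to0$. Thus, for small $\zeta$, every $z$ gives an environment $\mathcal E_\zeta(z)$.

For $A\subseteq\mathcal I$, let

$$\Phi_i(A,z_i)=\Big(\sum_{j\in A\cap\mathcal C_{-i}}\big(1-\tfrac2sz_{ij}\big)\Big)_+ .$$

If the entries of $z_i$ are independent Bernoulli variables with mean $s$, then

$$\mathbb E\exp\big(s\,\Phi_i(A,z_i)/2\big)\le2.\tag{2}$$

Indeed, $e^{y_+}\le1+e^y$, and $\mathbb E\,e^{s/2-z_{ij}}=e^{s/2}\big(1-s(1-e^{-1})\big)\le1$.

The next lemma bounds the guarantee when one profile remains an equilibrium although all platforms want roughly the same small set $S$ of competitors to filter.

**Lemma 2.** Let a mechanism guarantee $\rho\ge0$, and fix $s',\beta\ge0$. Suppose that for every small $\zeta$ there are a profile $m$ and a random pair $(z,S)$, with $S\subseteq\mathcal I$, such that $m$ is almost surely a GNE in $\mathcal E_\zeta(z)$, and:

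- (a) $\mathbb P(j\in S)\le s'$ for all $j$;
- (b) $\mathbb E\sum_{ij}z_{ij}\mathbf 1[j\notin S]\le sL\beta$;
- (c) $\mathbb E\sum_i\Phi_i(A,z_i)\le2L\beta$ for every fixed $A$.

Then $\rho(2-s'-\beta)\le1+\beta$.

*Proof.* Taking $\lambda=1$ in (1) and using (a) and (b) gives

$$\mathbb E\,V_z(\mathbf 1_S)\ge2-s'-\beta.\tag{3}$$

Now fix $a$ and let $A_t=\{j:a_j<t\}$. Since $\lambda-a_j\le(\lambda-a_j)_+=\int_0^\lambda\mathbf 1[j\in A_t]\,dt$, we have

$$f_i(a)-\sum_{j\in\mathcal C_{-i}}a_j\le\int_0^1\Phi_i(A_t,z_i)\,dt.$$

By symmetry, $\sum_{ij}a_j=\sum_id_ia_i$. Summing over $i$ and using (c) gives

$$\mathbb E\,V_z(a)\le1+\beta.\tag{4}$$

The filters $\alpha(m)$ are not random, and $\rho W(\mathbf 1_S)\le W(\alpha(m))$ almost surely. Take expectations, apply (3) and (4), and let $\zeta\to0$. ∎

### B. Finite Message Spaces

We obtain $(z,S)$ from a sequential coupling in the manner of Marton [9], driving all platforms by the same random variables.

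**Theorem 1 (Threshold at One Half).** If a mechanism of length $B$ guarantees $\rho$, then

$$\rho\le\frac12+2\sqrt{\frac{B+I}{L}}.$$

*Proof.* Give $\{0,1\}^{2L}$ the product Bernoulli law with mean $s$. Every $\mathcal E_\zeta(z)$ has a GNE, so some profile $m$ is a GNE with probability at least $2^{-B}$. By Lemma 1, the set of such $z$ is a product $\prod_iR_i$. If $p_i$ is the probability of $R_i$, then $\sum_i\ln(1/p_i)\le B\ln2$. Let $\nu_i$ be the law of row $i$ conditioned on $R_i$.

Let $\xi_1,\dots,\xi_I$ be independent and uniform on $[0,1]$, and set $S=\{j:\xi_j\le2s\}$. Generate each row in increasing order of $j$ by $z_{ij}=\mathbf 1[\xi_j\le\pi_{ij}]$. Here $\pi_{ij}$ is the $\nu_i$-probability that entry $j$ equals one, given the earlier entries of the row. It is independent of $\xi_j$, so $z_i$ has law $\nu_i$. Hence $m$ is almost surely a GNE, and (a) holds with $s'=2s$.

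Let $\mathrm{kl}$ denote binary relative entropy. The Gibbs variational inequality gives

$$\mathrm{kl}(\pi\|s)\ge\pi-\ln(1+(e-1)s)\ge\pi-2s.$$

By the chain rule for relative entropy,

$$\mathbb E\sum_{ij}z_{ij}\mathbf 1[j\notin S]=\sum_{ij}\mathbb E(\pi_{ij}-2s)_+\le\sum_{ij}\mathbb E\,\mathrm{kl}(\pi_{ij}\|s)=\sum_i\ln\frac1{p_i}\le B.$$

Next, (2) gives $\mathbb E_{\nu_i}e^{s\Phi_i/2}\le2/p_i$. Jensen's inequality then yields $\mathbb E\sum_i\Phi_i\le\frac2s(B+I)$. Thus (b) and (c) hold with $\beta=(B+I)/(sL)$.

If $\sqrt{(B+I)/L}>1/4$, the claim is trivial. Otherwise, choose $s=\sqrt{(B+I)/L}$, so that $\beta=s$. Lemma 2 gives $\rho\le(1+s)/(2-3s)\le\frac12+2s$. ∎

**Remark 1.** The obstruction persists if welfare is measured relative to no filtering. With $s=1/4$, inequalities (3) and (4) and $V_z(\mathbf 0)\ge1$ give an expected equilibrium gain of at most $\beta$, against an expected optimal gain of at least $\frac12-2\beta$. Hence no mechanism secures more than the fraction $24(B+I)/L$ of $W^*-W(\mathbf 0)$ in every environment.

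The next result treats guarantees close to one.

**Theorem 2 (Cost of High Accuracy).** If a mechanism of length $B$ guarantees $\rho$, then $1-\rho\ge\frac1{22}\,2^{-B/(2L)}$.

*Proof.* Let $v_0(t)=\zeta t$, $h_i(t)=t$, and

$$v_i(a)=\frac1{2L}\Big[c_i(1-a_i)+\sum_{j\in\mathcal C_{-i}}z_{ij}a_j\Big],\qquad z_{ij}\in[1,2],\quad c_i\in[d_i,2d_i].$$

Then $1\le W^*\le2+\zeta$. Write $V=\sum_{i\in\mathcal I}v_i$.

First impose $c_j=\sum_{i\in\mathcal C_{-j}}z_{ij}$, which makes $V$ constant in $a$. Some profile $m$ is a GNE on a closed set $R\subseteq[1,2]^{2L}$ of volume at least $2^{-B}$. Let $z^\circ$ be uniform on $R$, with associated costs $c^\circ$.

With $\xi$ as before, generate $z_{ij}$ in increasing order of $j$ as the $\xi_j$-quantile of the law of $z^\circ_{ij}$ given the earlier entries of its row. Then draw $c_i$ from the law of $c_i^\circ$ given the row, using fresh randomness. Each pair $(c_i,z_i)$ has the law of $(c_i^\circ,z_i^\circ)$. By Lemma 1, $m$ is almost surely a GNE. By linearity, $\mathbb E\,V(a)$ is the same for every fixed $a$.

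Let $S=\{j:\xi_j>1/2\}$, and let $\Delta_{ij}$ be the expected distance of $z_{ij}$ from its conditional median given the earlier entries. Both this median and $c_j$ are independent of $\xi_j$. Therefore

$$\mathbb E\,V(\mathbf 1_S)-\mathbb E\,V(\tfrac12\mathbf 1)=\frac1{4L}\sum_{ij}\Delta_{ij}.$$

A real variable with mean absolute value $\Delta$ has differential entropy at most $\ln(2e\Delta)$. Since conditioning reduces entropy, the chain rule gives

$$-B\ln2\le\ln\operatorname{vol}R\le\sum_{ij}\ln(2e\Delta_{ij}).$$

By the inequality of arithmetic and geometric means, the average of the $\Delta_{ij}$ is at least $2^{-B/(2L)}/(2e)$. Hence

$$(1-\rho)(2+\zeta)\ge\mathbb E\,[W^*-W(\alpha(m))]\ge\frac{2^{-B/(2L)}}{4e}-\zeta.$$

Let $\zeta\to0$ and use $8e<22$. ∎

### C. Extension to Real-Valued Messages

One real number can encode any finite message, so a bound on dimension needs a regularity condition.

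**Definition 2.** A mechanism with $\mathcal M\subseteq\mathbb R^D$ is *regular* if one can select a GNE continuously over the smooth environments with strictly concave valuations. The topology is uniform convergence of the functions and of each derivative.

Optimal filters and the marginal valuations at the optimum vary continuously in this sense. In place of counting, we use Gromov's waist theorem [10], as stated in [11, Theorem 1.1]:

> Let $\gamma_N$ be the standard Gaussian measure on $\mathbb R^N$, and let $1\le D\le N$. Every continuous map $\mathbb R^N\to\mathbb R^D$ has a fiber $F$ such that $\gamma_N\{g:\operatorname{dist}(g,F)\le r\}\ge\gamma_D\{y:|y|\le r\}$ for all $r>0$.

**Theorem 3 (Dimension Bound).** If a regular mechanism with $\mathcal M\subseteq\mathbb R^D$, $D\ge1$, guarantees $1/2+\epsilon$ for some $0<\epsilon\le1/2$, then

$$D+I\ge\frac{\epsilon^2L}{1200\ln(4/\epsilon)}.$$

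*Proof.* We may assume $D\le2L$. Let $s=\epsilon/4$, and let $r$ be the point whose standard Gaussian upper tail equals $s$. Then $1\le r\le\sqrt{2\ln(1/s)}$. Put $\upsilon=1/(6r)$. Choose a continuous $\varphi:\mathbb R\to[0,1]$ that equals $0$ up to $r-2\upsilon$ and $1$ from $r-\upsilon$ on.

Map $g\in\mathbb R^{2L}$ to the selected GNE of $\mathcal E_\zeta((\varphi(g_{ij})))$. This map is continuous. The waist theorem gives a profile $m$ whose fiber $F$ satisfies $\mathbb E\operatorname{dist}(g,F)^2\le D$ for standard Gaussian $g$. If $F_i$ is the projection of $F$ onto row $i$, then

$$\sum_i\mathbb E\operatorname{dist}(g_i,F_i)^2\le D.$$

This inequality involves only the laws of the individual rows. It therefore also holds when $g_{ij}=\xi_j$, for independent standard Gaussians $\xi_1,\dots,\xi_I$. Using countable dense subsets of the $F_i$, choose measurable $g_i'\in F_i$ with $\mathbb E\sum_{ij}(g'_{ij}-\xi_j)^2\le D+I$.

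Set $z_{ij}=\varphi(g'_{ij})$ and $S=\{j:\xi_j>r-3\upsilon\}$. By Lemma 1, $m$ is a GNE in $\mathcal E_\zeta(z)$. The Gaussian hazard rate is increasing and is at most $r+1/r\le2r$ at $r$. Thus $\mathbb P(j\in S)\le se^{6r\upsilon}\le3s$.

Call $ij$ *bad* if $|g'_{ij}-\xi_j|>\upsilon$. The expected number of bad pairs is at most $72(D+I)\ln(1/s)$. Every other pair satisfies

$$\mathbf 1[\xi_j>r]\le z_{ij}\le\mathbf 1[j\in S].$$

The function $\Phi_i$ is nonincreasing in $z_i$, and one entry changes it by at most $2/s$. By (2) and Jensen's inequality, its mean at the row $(\mathbf 1[\xi_j>r])_j$ is at most $2/s$. Hence Lemma 2 applies with $s'=3s$ and $\beta=73(D+I)\ln(1/s)/(sL)$.

If $\beta\le s$, then $\frac12+\epsilon\le(1+s)/(2-4s)\le\frac12+2s$, which is false. Thus $\beta>s$, and the claim follows. ∎

## IV. Mechanism Design Approach

Our mechanism has two steps. The planner publishes a catalog of proposals, and the players then select one. Supporting an outcome by personalized menus follows Segal [12], and the rules for agreement and objection adapt Maskin's construction [13]. The new ingredient is a set of menus that takes much less than one bit per link to describe.

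**Definition 3.** A *proposal* is an outcome together with a finite *menu* of other outcomes for each player. It is *stable* if its outcome is admissible for everyone, and no player strictly prefers an item of its own menu that is admissible for it.

### A. Step One: The Catalog

Fix $\theta$ with $1/\theta$ an integer, $\theta\le1/4$. Let $\mathcal G=\{0,\theta,\dots,1\}$ and $u=\theta/I$. The symbols $\lfloor\cdot\rfloor_u$ and $\lceil\cdot\rceil_u$ denote rounding to multiples of $u$. We build one proposal from each environment, and the catalog $\mathcal K$ is the set of all proposals so obtained.

*1) Tangents.* Subtract from each valuation its minimum. This does not affect stability. In this subsection, $v_i$ and $W$ denote the shifted functions, $x^*$ maximizes $W$, and $Z=W(x^*)\le K$. Take the tangents of $v_i$ at $x^*$, of $v_0$ at $H(x^*)$, and of $n_ih_i$ at $x_i^*$:

$$v_i(x)\le\ell_i(x)=q_i+c_i(1-x_i)+\sum_{j\in\mathcal C_{-i}}w_{ij}x_j,\qquad v_0(t)\le q_0+pt,\qquad n_ih_i(t)\le r_i+s_it.$$

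All coefficients are nonnegative, $p\le K$, and $r_i\le n_i$. Let $\ell_0(x)=q_0+p\sum_i(r_i+s_ix_i)$. Then $\ell=\sum_{i\in\mathcal J}\ell_i$ is the tangent of $W$ at its maximizer, so $\ell\le Z$ on the cube. Evaluating at $\mathbf 0$ and $\mathbf 1$ gives

$$q_0+\sum_{i\in\mathcal I}(q_i+c_i)\le Z,\qquad\sum_{ij}w_{ij}+p\sum_is_i\le Z.\tag{5}$$

*2) Price lists.* A *price list* for platform $i$ is a finite set of pairs $(y,P)$ with $y\in[0,1]^{\mathcal C_i}$ and $P\ge\ell_i(y)$. Let $U_i(x)$ be the least listed price among pairs with $y_i\le x_i$ and $y_j\ge x_j$ for all $j\in\mathcal C_{-i}$. A rule for choosing the lists has *factor* $\Lambda\in[1,2]$ if, in every environment,

$$\ell_0(x)+\sum_iU_i(x)\le\Lambda Z+O(\theta)\quad\text{for all }x\in[0,1]^I.\tag{6}$$

We give two such rules in Section V.

*3) Outcome.* Choose $\alpha\in\mathcal G^I$ within $\theta$ of $(1-2\theta)x^*+\theta\mathbf 1$ in every coordinate. Then $\alpha=(1-2\theta)x^*+2\theta y$ for some $y$ in the cube, so $W(\alpha)\ge(1-2\theta)Z$. For $i\in\mathcal I$, set

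$$\eta_i=\lfloor n_ih_i(\alpha_i)\rfloor_u,\qquad\hat v_i=\lfloor v_i(\alpha)\rfloor_u,\qquad\tau_i=\hat v_i-\lceil v_i(\mathbf 0)\rceil_u.$$

Set $\alpha_0=\sum_i\eta_i$ and $\tau_0=\hat v_0=\lfloor v_0(\alpha_0)\rfloor_u$.

If the taxes have a nonnegative sum, refund that sum to platform 1. Otherwise, use the null outcome and recompute all $\hat v_i$ there. In the second case $\sum_{i\in\mathcal I}\lceil v_i(\mathbf 0)\rceil_u$ exceeds the old value of $\sum_{i\in\mathcal J}\hat v_i$, so this sum falls by at most $\theta$. In both cases the taxes sum to zero, $\tau_0=\hat v_0\in[0,K]$, and

$$\hat Z:=\sum_{i\in\mathcal J}\hat v_i\ge Z-O(\theta).\tag{7}$$

*4) Menus.* All components not mentioned below are zero. The menu of platform $i$ contains:

- (M1) the null outcome;
- (M2) filters $y$ with own tax $\tau_i+P-\hat v_i$, for each listed pair $(y,P)$, and also for $P=0$ with $y$ the worst profile of $i$ (own filter 1, all others 0);
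- (M3) for each $t\in\mathcal G\setminus\{0\}$, own filter $t$, own tax $\tau_i-K-1$, and own commitment $T_i(t)=\lceil r_i\rceil_u+\lceil\min\{s_i,n_i/\theta\}\rceil_u\,t+u$.

The menu of the government contains:

- (M4) for each $t\in\mathcal G$, the trust bound $t$, commitments $n_it$, and own tax $P_0(t)$. Here $P_0(0)=0$, and $P_0(t)=\min\{K,\lceil q_0\rceil_u+\lceil p\rceil_u\,t\}$ for $t>0$.

### B. Step Two: The Induced Game

Repeat items so that each player's menu has the same size in all proposals. Every player either accepts or objects by naming a position in its menu. Platforms 1 and 2 also each name a proposal in $\mathcal K$ and a bit.

1. If the two proposals agree and nobody objects, the proposal's outcome is used.
2. If they agree and exactly one player objects, the named item is used.
3. In every other case, the null outcome is used.

Under rules 2 and 3, platform 1 pays an additional fine of 1 if the two bits differ, and platform 2 pays it if they agree.

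## V. Properties of the Mechanism

We first identify the equilibria.

**Lemma 3.** The GNE outcomes are exactly the outcomes of the stable proposals in $\mathcal K$.

*Proof.* Under rules 2 and 3, the fined platform gains by changing its bit, which does not affect admissibility. Thus every GNE falls under rule 1. From such a profile, a player can reach each item of its menu without being fined. Every other deviation leaves the outcome unchanged, or yields an item of its menu, possibly with a fine. Hence the profile is a GNE exactly when the proposal is stable. ∎

**Theorem 4 (Existence, Budget Balance, and Individual Rationality).** Every environment has a GNE. At every GNE, the taxes sum to zero and each platform's utility is at least $v_i(\mathbf 0)$.

*Proof.* We check that the proposal built from an environment is stable in it. Its outcome is admissible. With the shifted valuations, the choice of taxes gives $v_i(\alpha)-\tau_i\ge v_i(\mathbf 0)$, which handles (M1). Items (M2) are not preferred, because $v_i(y)\le P$ and $\hat v_i\le v_i(\alpha)$. Items (M3) are inadmissible, because $T_i(t)>\min\{r_i+s_it,n_i\}\ge n_ih_i(t)$. For (M4), we have $v_0(t)-P_0(t)\le0\le v_0(\alpha_0)-\tau_0$. Lemma 3 now gives a GNE.

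Every proposal has balanced taxes, and stability against (M1) is individual rationality. ∎

A proposal can also be stable in environments other than the one that produced it. The next lemma bounds its welfare in all of them.

**Lemma 4.** If the price lists have factor $\Lambda$, the mechanism guarantees $(1-O(\theta))/\Lambda$.

*Proof.* Let the proposal built from $\mathcal E$ be stable in $\tilde{\mathcal E}$, and let $\tilde Z=\tilde v_0(\alpha_0)+\sum_i\tilde v_i(\alpha)$. Items (M2) and (M4) are always admissible for their owners. Therefore

$$\tilde v_i(y)-\tilde v_i(\alpha)\le P-\hat v_i,\qquad\tilde v_0(t)-\tilde v_0(\alpha_0)\le P_0(t)-\hat v_0.\tag{8}$$

The items with price zero and the nonnegativity of valuations give $\tilde Z\ge\hat Z$.

Since $\tilde v_i(\alpha)\le K$, each item (M3) would be strictly preferred. It must therefore be inadmissible, so $n_i\tilde h_i(t)<T_i(t)\le r_i+s_it+3u$ for $t\in\mathcal G\setminus\{0\}$.

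Fix $x$. Round each $x_i$ up to a positive grid point and use (5) to get

$$p\tilde H(x)\le p\sum_i(r_i+s_ix_i)+4K\theta.$$

If $t$ is $\tilde H(x)$ rounded up to $\mathcal G$, then $P_0(t)\le\ell_0(x)+O(\theta)$. Now sum (8), and use monotonicity, (6), and (7):

$$\tilde W(x)-\tilde Z\le\Lambda Z-\hat Z+O(\theta)\le(\Lambda-1)\hat Z+O(\theta)\le(\Lambda-1)\tilde Z+O(\theta).$$

Thus $\tilde W^*\le\Lambda\tilde Z+O(\theta)$. The claim follows from $\tilde W^*\ge1$. ∎

To bound the length, recall that the number of vectors in $\mathbb Z_{\ge0}^N$ with sum at most $M$ is

$$\binom{N+M}{N}\le\min\big\{2^{N+M},\ (e(1+M/N))^N\big\}.\tag{9}$$

**Lemma 5.** Suppose that at most $N$ tuples of price lists occur, and that the list of platform $i$ has at most $N_i$ pairs. Then the mechanism has length $O(\log N+\sum_i\log N_i+I\log(1/\theta))$.

*Proof.* Given the lists, a proposal is determined by $\alpha\in\mathcal G^I$ and $O(I)$ multiples of $u$ whose absolute values sum to $O(1/\theta)$. By (9), $\log|\mathcal K|\le\log N+O(I\log(1/\theta))$. Only two players name a proposal. The menus have at most $N_i+2+1/\theta$ items for platform $i$, and $1+1/\theta$ items for the government. ∎

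Our shortest price lists come from the next lemma, which is proved in Appendix A. For an array $w$, write $w_i(Y)=\sum_{j\in Y}w_{ij}$ and $\mu(S)=\sum_{ij:\,j\in S}w_{ij}$.

**Lemma 6 (Compression).** Let $k\ge2$ be an integer. To each nonnegative array $(w_{ij})$ with total 1, one can assign families $\mathcal Y_i\ni(\emptyset,0)$ of pairs $(Y,\sigma)$, where $Y\subseteq\mathcal C_{-i}$ and $0\le\sigma\le w_i(Y)$, such that:

- (a) $|\mathcal Y_i|\le k\,2^{\lceil d_i/k^2\rceil}$;
- (b) at most $2^{O(L/k^2+I\log k)}$ tuples $(\mathcal Y_i)_i$ occur as $w$ varies;
- (c) every $S\subseteq\mathcal I$ satisfies $\mu(S)+\sum_i\sigma_i(S)\ge1/(36k)$, where $\sigma_i(S)=\max\{\sigma:(Y,\sigma)\in\mathcal Y_i,\ Y\cap S=\emptyset\}$.

We can now answer Problem 1.

**Theorem 5 (Optimal Message Length).** Under Assumptions 1–4, for every network and all $\epsilon,\delta\in(0,1/4]$,

$$\max\{I,\ \epsilon^2L/8\}\le B^*(\tfrac12+\epsilon)\le O\big(\epsilon^2L+I\log(1/\epsilon)\big),$$

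$$B^*(1-\delta)=\Theta\big(L\log(1/\delta)\big).$$

The upper bounds are attained by mechanisms with the properties in Theorem 4. In particular, $B^*(1/2)=O(I\log(2+L/I))$.

*Proof.* *1) Lower bounds.* Since $B\ge I$, Theorem 1 gives $2B\ge\epsilon^2L/4$. For $\delta\le1/484$, Theorem 2 gives $B\ge L\log_2(1/\delta)$. For the remaining $\delta$, use $B^*(3/4)\ge L/128$.

*2) Guarantee $1-\delta$.* Round each of $q_i,c_i,w_{ij}$ up to a multiple of $\theta/L$. List every $y\in\mathcal G^{\mathcal C_i}$, priced by the rounded affine function. Rounding the coefficients adds $O(\theta)$ in total, because $I\le2L$. By (5), so does moving $x$ to the required grid points. Hence these lists have factor 1.

By (5) and (9), $\log N=O(L\log(1/\theta))$. Also, $\log N_i=O(d_i\log(1/\theta))$. Apply Lemmas 4 and 5 with $\theta$ a sufficiently small constant multiple of $\delta$.

*3) Guarantee $1/2+\epsilon$.* For $\epsilon>1/1152$, part 2 with $\delta=1/4$ suffices. Otherwise, let $k=\lfloor1/(576\epsilon)\rfloor\ge2$.

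Let $\bar w=\sum_{ij}w_{ij}\le Z$, and let $\hat w$ be $\bar w$ rounded down to a multiple of $\theta$. Apply Lemma 6 to $(w_{ij}/\bar w)$, or to an arbitrary array of total 1 if $\bar w=0$. For each $t\in\mathcal G$ and $(Y,\sigma)\in\mathcal Y_i$, list the profile with $y_i=t$, with $y_j=1/2$ on $Y$, and with $y_j=1$ for the other competitors. Its price is

$$P=\Big\lceil q_i+\sum_jw_{ij}\Big\rceil_u+\lceil c_i\rceil_u(1-t)-\frac{\hat w\sigma}2\ \ge\ \ell_i(y).$$

Given $x$, let $S=\{j:x_j>1/2\}$. For each $i$, round $x_i$ down to $\mathcal G$ and use a pair attaining $\sigma_i(S)$. Since $\sum_i\sigma_i(S)\le1$, we obtain

$$\begin{aligned}\ell_0(x)+\sum_iU_i(x)&\le\ell(x)+\sum_{ij}w_{ij}(1-x_j)-\frac{\bar w}2\sum_i\sigma_i(S)+O(\theta)\\&\le Z+\bar w-\frac{\bar w}2\Big(\mu(S)+\sum_i\sigma_i(S)\Big)+O(\theta)\\&\le\Big(2-\frac1{72k}\Big)Z+O(\theta).\end{aligned}$$

By Lemma 4, the guarantee is at least $\frac12+\frac1{288k}-O(\theta)$. This is at least $\frac12+\epsilon$ when $\theta$ is a sufficiently small constant multiple of $\epsilon$.

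The lists are determined by $(\mathcal Y_i)_i$, by $\hat w$, and by $2I$ multiples of $u$ with bounded sum. Lemmas 5 and 6 therefore give length $O(\epsilon^2L+I\log(1/\epsilon))$. For the last claim, take $\epsilon=\min\{1/4,\sqrt{I/L}\}$. ∎

## VI. Discussion

### A. Interpretation of the Results

In the environments of Theorem 1, each platform benefits from the filters of a small, privately known set of competitors. When these sets are scattered, filtering costs about as much as it yields. When they coincide, filtering on the common set nearly doubles the welfare. A short equilibrium profile cannot exclude the second situation.

The exponent in $\epsilon^2L$ has two sources. The relevant sets contain about an $\epsilon$ fraction of the competitors, and the mechanism must account for about an $\epsilon$ fraction of their value. Lemma 6 exploits both: it merges competitors into groups of about $1/\epsilon$, and describes about an $\epsilon$ fraction of the groups.

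Theorem 3 limits how far the design in [1] can be improved. Among regular mechanisms in which each platform sends at least one number, no fixed guarantee above $1/2$ permits more than a constant-factor saving on its $4L+4I+2$ coordinates.

### B. An Example

Consider a federation of $10{,}000$ independently moderated platforms that all compete for users. Suppose that an agency allows each player a 32-bit message, such as a bid for a subsidy. Then $(B+I)/L<0.00661$. Whatever rule the agency adopts, Theorem 1 shows that it cannot guarantee 67% of the optimal welfare. By Remark 1, it cannot guarantee 16% of the possible gain from filtering. For complete networks in general, $O(I\log I)$ bits guarantee half of the optimum, while a guarantee of 51% takes $\Theta(I^2)$ bits.

## VII. Conclusions and Future Work

We showed that one half of the optimal welfare is the point beyond which communication must grow with the number of competing pairs. We determined the bit cost up to constants near full efficiency on every network, and just above one half on sufficiently dense networks.

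Three questions remain open. First, we do not know the optimal dependence on $\epsilon$ in Theorem 3. Second, our lower bounds concern rules fixed in advance, and do not cover rules drawn at random before play. Third, our mechanisms establish what is attainable in pure equilibrium, and we make no claim about mixed equilibria or learning. It would be useful to attain the same lengths with a natural adjustment process.

## Appendix A

Here we prove Lemma 6. Let $G=\sum_i\lceil d_i/k\rceil\le2L/k+I$, $\Delta=1/(4I)$, and $\Delta'=1/(4G)$. Write $\mu_j=\mu(\{j\})$. Give platform $j$ the *capacity* $\kappa_j=\Delta\lfloor\mu_j/\Delta\rfloor$ and an initial *load* of zero. Call $j$ *open* while its load is less than $\kappa_j$. An open platform has $\kappa_j\ge\Delta$ and $\mu_j<2\kappa_j$.

*1) Construction.* Process $i=1,\dots,I$ in order. By a fixed rule, divide the open competitors of $i$ into at most $\lceil d_i/k\rceil$ *groups* of size at most $k$. By another fixed rule, divide the groups into $k$ *blocks* of at most $\lceil d_i/k^2\rceil$ groups each. Each group $\gamma$ receives a core $\gamma'\subseteq\gamma$, a value $\sigma_\gamma\le w_i(\gamma')$, and a charge $\chi_\gamma$.

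A group is *heavy* if $w_i(\gamma)\ge\Delta$. In this case, let $\omega_\gamma=\Delta\lfloor w_i(\gamma)/\Delta\rfloor\ge w_i(\gamma)/2$, and set

$$\gamma'=\{j\in\gamma:\kappa_j\ge\omega_\gamma/(4k)\},\qquad\sigma_\gamma=\omega_\gamma/2,\qquad\chi_\gamma=\sigma_\gamma/(2k).$$

Each discarded member has $w_{ij}\le\mu_j<\omega_\gamma/(2k)$. Hence $w_i(\gamma')\ge\sigma_\gamma$.

The other groups are *light*. For these, let $t_\gamma=\lfloor w_i(\gamma)/\Delta'\rfloor$, and let $t^i$ be the sum of the $t_\gamma$. In some block, the $t_\gamma$ sum to at least $\lceil t^i/k\rceil$. Choose integers $0\le t'_\gamma\le t_\gamma$ that vanish outside this block and sum to $\lceil t^i/k\rceil$. Set

$$\gamma'=\gamma,\qquad\sigma_\gamma=t'_\gamma\Delta',\qquad\chi_\gamma=\sigma_\gamma/2.$$

For every group, add $\chi_\gamma$ to the load of each member of its core. In one step, an open platform $j$ receives at most one charge, and that charge is at most $\kappa_j$. Thus every final load is at most $2\mu_j$.

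Finally, $\mathcal Y_i$ consists of the pairs $(\bigcup\gamma',\sum\sigma_\gamma)$, one for each subset of the groups in a single block. This proves (a).

*2) Counting.* The following data determine all loads, groups, and families, by induction on $i$.

- The capacities are $I$ multiples of $\Delta$ with sum at most 1. By (9), there are $2^{O(I)}$ choices.
- The $\omega_\gamma$, with zero recorded for light or absent groups, are $G$ multiples of $\Delta$ with sum at most 1. There are $\binom{G+4I}{4I}\le\big(ek(1+L/(k^2I))\big)^{4I}=2^{O(L/k^2+I\log k)}$ choices.
- The selected blocks allow $k^I$ choices.
- The $t'_\gamma$ in these blocks are at most $2L/k^2+I$ integers with sum at most $4G/k+I$. By (9), there are $2^{O(L/k^2+I)}$ choices.

This proves (b).

*3) Total charge.* Let $Q$ be the sum of all charges, and let $A$ be the set of platforms that are open at the end. Every pair $ij$ with $j\in A$ lies in a group. A heavy group has charge at least $w_i(\gamma)/(8k)$. The light groups of $i$ have total charge at least $t^i\Delta'/(2k)$, and rounding loses at most $G\Delta'=1/4$ of their weight over all $i$. Hence

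$$8kQ\ge\mu(A)-\tfrac14.$$

Each charge is added to at most $k$ loads, and each $j\notin A$ has load at least $\kappa_j\ge\mu_j-\Delta$. Hence

$$kQ\ge\mu(\mathcal I\setminus A)-\tfrac14.$$

Adding the two inequalities gives $Q\ge1/(18k)$.

*4) Proof of (c).* Fix $S$ and $i$, and consider the groups of $i$ whose cores avoid $S$. The light ones with positive value lie in one block, so $\sigma_i(S)$ is at least their total value. By choosing the best block, $\sigma_i(S)$ is also at least $1/k$ of the total value of the heavy ones. Averaging these two bounds shows that $\sigma_i(S)$ is at least the total charge of these groups.

Over all $i$, the groups whose cores meet $S$ have total charge at most the total load of $S$, which is at most $2\mu(S)$. Therefore $\sum_i\sigma_i(S)\ge Q-2\mu(S)$, and

$$\mu(S)+\sum_i\sigma_i(S)\ge\mu(S)+\frac12\sum_i\sigma_i(S)\ge\frac Q2\ge\frac1{36k}.\qquad∎$$
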